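# An Elementary Proof of the Regret Bound for Tempered Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal, Pati, Bhattacharya and Mallick bound the expected regret of $\alpha$-TS, Thompson Sampling with a fractional posterior, in generalized linear bandits. Their argument rests on a finite-sample Bernstein–von Mises theorem. We give a short, self-contained proof from the same regularity conditions, with explicit constants. The regret depends on the posterior mass of a single half-space, and the Cauchy–Schwarz inequality bounds this mass from below. No normal approximation theorem, chaining, or partition into saturated and unsaturated actions is needed. Some of the original conditions concern the law of the rewards given adaptively chosen actions. For smooth strongly log-concave likelihoods, we show that the same argument gives regret $O(d^{3/2}\sqrt T\log T)$ after a warm-up without those conditions, at $\alpha=1/(d\log T)$.

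**Keywords:** Thompson sampling, fractional posteriors, generalized linear bandits, frequentist regret, optimism

## 1 Introduction

In a generalized linear bandit, a learner repeatedly chooses an action in $\mathbb R^d$ and receives a reward whose mean is an increasing function of an unknown linear form. Thompson Sampling (TS) [15] draws a parameter from a posterior distribution and plays the action that is best for it. The classical frequentist analyses [2, 3] obtain regret $\tilde O(d^{3/2}\sqrt T)$ over $T$ rounds by sampling from an explicit distribution with inflated variance.

Jaiswal, Pati, Bhattacharya and Mallick [9] produce the inflation by raising the likelihood to a power $\alpha\in(0,1)$. Their main result [9, Theorem 1] bounds the regret for general priors and reward models, and gives the rate $d^{3/2}\sqrt T\log T$ at $\alpha=1/d$. The proof combines posterior contraction with the saturated actions of [3]. Its hardest step is a lower bound on the probability of optimism. For this it imports a finite-sample Bernstein–von Mises (BvM) theorem and a deviation bound for the score from [12, 14].

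We prove the regret bound without these tools. A BvM theorem approximates the posterior probability of every set, whereas the regret calls for a crude lower bound on one half-space $H$ through the true parameter. If the log-likelihood is replaced by its mean, $H$ has constant mass by symmetry. The noise mainly tilts this measure $\mu$ by a factor $e^f$ with $f$ linear, and
$$\frac{\int_H e^f\,d\mu}{\int e^f\,d\mu}\ \ge\ \frac{\mu(H)^2}{\int e^f\,d\mu\ \int e^{-f}\,d\mu}.$$
The integrals on the right are essentially Gaussian Laplace transforms, of size $e^{O(\alpha d)}$. This explains the choice $\alpha=1/d$. The complete proof, in Appendix A, uses no result from the bandit or Bayesian literature.

Three points about the statement should be made at the outset.

- It includes the cost of the first $t_0$ rounds. This term is omitted in [9] but is necessary.
- It gives values to the constants and the localization radii that Theorem 1 of [9] leaves unspecified. Section 5 derives the inequality of [9] from ours.
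- We take the conditional expectations in the hypotheses as [9] defines them, given the actions played. They need not equal the fixed-design expectations computed in the examples of [9]. Section 6 therefore adds a result that has no such hypothesis.

## 2 Literature review

The closest work is [9], and we know of no other proof of its theorem. Several ideas below come from elsewhere. Comparing the sample with a copy conditioned to be optimistic is due to Abeille and Lazaric [2]. Contraction of fractional posteriors from prior mass alone is developed in [4, 16], and our Lemma 1 is a martingale form of that argument. The averaging over shrinking convex sets in Lemma 3 is the usual proof of Morrey's inequality [6, Section 5.6.2], applied with exponential moments in the spirit of [7]. The regularity conditions, and the splitting of the log-likelihood into a mean, a linear term and a remainder, come from [12, 14].

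Mazumdar et al. [11] obtain optimism for scaled log-concave posteriors in finite-armed bandits by comparison with a Gaussian. Perneczky, Abeille and Janz [13] treat generalized linear bandits after a warm-up through the Gaussian Poincaré inequality. Gopalan [8] attains $O(d\sqrt T)$ regret in linear bandits by freezing the sampling mean over stages. Both [8] and [13] sample from Gaussian distributions, so they do not cover the posteriors considered here. Asymptotic BvM theorems for adaptively collected data appear in [5].

## 3 Problem setup

The action set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$. The parameter set $\Theta\subseteq\mathbb R^d$ is convex, and the true parameter $\theta_0$ is an interior point. The reward densities $p_\theta(r\mid a)$ are positive and have mean $g(a^\top\theta)$. Given the past and the action $a_t$, the reward $r_t$ has density $p_{\theta_0}(\cdot\mid a_t)$. Let $\mathcal F_t=\sigma(a_s,r_s:s\le t)$, let $a_0$ maximize $a^\top\theta_0$ over $\mathcal A$, and set
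$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(g(a_0^\top\theta_0)-g(a_t^\top\theta_0)\big).$$
We write $\|u\|_V^2=u^\top Vu$, and
$$V_t=\lambda I+\sum_{s\le t}a_sa_s^\top,\qquad H=\{\theta:a_0^\top\theta\ge a_0^\top\theta_0\}.$$

### 3.1 $\alpha$-Thompson Sampling

For a prior $\Pi$ and $\alpha\in(0,1)$, the $\alpha$-posterior after $t$ rounds is
$$\Pi_t(d\theta)=\frac{e^{\alpha L_t(\theta)}\,\Pi(d\theta)}{Z_t},\qquad L_t(\theta)=\sum_{s\le t}\log\frac{p_\theta(r_s\mid a_s)}{p_{\theta_0}(r_s\mid a_s)},$$
where $Z_t$ is the normalizing constant. The algorithm draws $\theta_{t+1}\sim\Pi_t$ and plays a maximizer $a_{t+1}$ of $a^\top\theta_{t+1}$. The Rényi divergences are
$$D^s_\beta(\theta,\vartheta)=\frac1{\beta-1}\log\int p_\theta(r\mid a_s)^\beta p_\vartheta(r\mid a_s)^{1-\beta}\,dr,\qquad D^{(t)}_\beta=\sum_{s\le t}D^s_\beta .$$

## 4 Assumptions

The following conditions are those of [9].

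**Assumption 1 (Link function).** The function $g$ is increasing and $C_g$-Lipschitz.

In particular, one round costs at most $G=2C_g\|\theta_0\|$.

**Conditions for contraction.**

**Assumption 2 (Rényi divergence).** For all $s$ and $\theta$, $\ |a_s^\top(\theta-\theta_0)|^2\le(2C^2/\alpha)\,D_\alpha^s(\theta,\theta_0)$.

**Assumption 3 (Prior thickness).** There are $D>0$, $t_0\ge1$ and a positive sequence $(\epsilon_t)$ with the following property. For $t\ge t_0$ we have $\alpha t\epsilon_t^2\ge2.4$ and, for every action sequence,
$$\Pi\big\{\theta:D_2^{(t)}(\theta_0,\theta)\le k_t\big\}\ge e^{-k_t},\qquad k_t=D\alpha t\epsilon_t^2/4 .$$

**Assumption 4 (Prior).** The prior has a continuous density $\pi$ on $\Theta$ with $0<\pi\le M$. Moreover, $\int e^{\gamma\|\theta\|^2/2}\,d\Pi\le C_\pi$ for some $\gamma\in(0,1]$.

We set $\pi=0$ outside $\Theta$, and abbreviate
$$C_0=C_\pi e^{\gamma\|\theta_0\|^2/2},\quad C_*^2=\max\{C^2,2/\gamma\},\quad c=\frac{\alpha(1-\alpha)}{4C_*^2},\quad \kappa_t=\frac{\log C_0+3k_t}2 .$$

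**Conditions on the log-likelihood.** Fix $t\ge t_0$. Let $\mathbb E_a$ and $\mathbb P_a$ denote conditional expectation and probability given $a_1,\dots,a_t$. As in [9], the functions $L_t$ and $K=-\mathbb E_aL_t$ are taken to be twice continuously differentiable, with $\mathbb D^2=\nabla^2K(\theta_0)$ positive definite. We use the coordinate $z=\mathbb D(\theta-\theta_0)$ for functions, derivatives and subsets of $\Theta$. With $\zeta=L_t+K$ and $\xi=\nabla\zeta(0)$, define $R$ by
$$L_t(z)=\xi^\top z-K(z)+R(z).\tag{1}$$

**Assumption 5.** For all unit vectors $v,w$:

- $(ED_0)$ $\ \log\mathbb E_a e^{s v^\top\xi}\le\nu_0^2s^2/2$ for $|s|\le\mathsf g$, where $\mathsf g>0$.
- $(ED_1)$ $\ \log\mathbb E_a e^{s v^\top\nabla^2\zeta(z)w/\omega}\le\nu_0^2s^2/2$ for $\rho>0$, $\|z\|\le\rho$ and $|s|\le\mathsf g(\rho)$, where $\mathsf g(\rho)>0$.
- $(\mathcal L_0)$ $\ \|\nabla^2K(z)-I\|\le\delta(\rho_0)$ for $\|z\|\le\rho_0$.
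- $(\mathcal Lr)$ $\ K(z)\ge\|z\|^2b(\|z\|)$, where $b>0$ and $\rho\,b(\rho)\to\infty$ as $\rho\to\infty$.

The quantities other than $\nu_0$ may depend on $t$. It remains to say how the radii are chosen.

**Definition 1 (Radii).** Let $x=2\nu_0\sqrt d$. The *inner radius* $\rho_0$ is any number such that
$$\rho_0^2\ge\frac{2d}\alpha,\qquad\int_{\Theta\cap\{\|z\|>\rho_0\}}e^{\alpha(x\|z\|-K(z))}\,dz\le\Big(\frac{2\pi}\alpha\Big)^{d/2}.\tag{2}$$
The *outer radius* $\rho_1\ge\rho_0$ is any function of $a_1,\dots,a_t$ such that $\mathbb P_a(\|\mathbb D(\theta_{t+1}-\theta_0)\|>\rho_1)\le1/4$ outside an event of probability at most $4t^{-2}$.

Both radii exist. By $(\mathcal Lr)$, condition (2) holds for all large $\rho_0$. If $K\ge b\|z\|^2$ for a constant $b\in(0,1/2]$, one may take
$$\rho_0^2=\frac{4x^2}{b^2}+\frac{2d}{\alpha b}\log\frac2b,\tag{3}$$
because the integrand in (2) is then at most $e^{-\alpha b(\rho_0^2+\|z\|^2)/4}$. By Lemma 1 below and two applications of Markov's inequality, one may always take
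$$\rho_1^2=\max\big\{\rho_0^2,\ \|\mathbb DV_t^{-1/2}\|^2(\kappa_t+2\log t)/c\big\}.\tag{4}$$

The error of the quadratic approximation is measured by
$$\Delta_t=\delta(\rho_0)\rho_0^2+25\,\omega\rho_1^2\big(\nu_0\sqrt d+d/\mathsf g(\rho_1)\big).$$
As in [9], the regret bound involves two non-random constants $\Delta$ and $\mathbb C>0$. For $t_0\le t<T$, they satisfy $\Delta_t\le\Delta$, and $\pi\ge\mathbb CM$ on the ellipsoid $\{\|z\|\le\rho_0\}$.

## 5 Frequentist Regret Bound

**Theorem 1 (General regret bound).** *Let Assumptions 1–5 hold, and let $\lambda>0$ satisfy $\alpha(1-\alpha)\lambda<1$. Put*
$$p=\frac{\mathbb C}{128}\exp\big(-2\alpha\Delta-4\nu_0^2\alpha d\big),\qquad \sigma_t^2=\frac{C_*^2}{1-\alpha}\Big(\frac32Dt\epsilon_t^2+\frac2\alpha\log\frac{C_0}{p^2}\Big).$$
*Then*
$$\mathbb E[\operatorname{Reg}(T)]\le G(t_0+7)+3C_g\Big(\frac{2d\log(1+T/\lambda)}p\sum_{t=t_0}^{T-1}\sigma_t^2\Big)^{1/2}.\tag{5}$$

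**Recovering the bound of [9].** For any $\eta>0$, that bound is a sum of three positive terms. One of them is
$$C_g\Big(2d\log(1+T/\lambda)\sum_{t\le T}t\epsilon_t^2\Big)^{1/2}\Big(\frac{(D+2)\,C'}{(1-\alpha)\,\bar p_0\,(1-2e^{-\eta})}\Big)^{1/2}.\tag{6}$$
Here $t\epsilon_t^2$ is nondecreasing, $y=C^\dagger\sqrt{\alpha(d+\eta)}$, and
$$\bar p_0=\mathbb Ce^{-2\alpha\Delta-8e^{-\eta}}\frac{y\,e^{-y^2/2}}{1+y^2}-e^{-\eta}-2C'e^{-\alpha t_0\epsilon_{t_0}^2/4}$$
must be positive. The constants $C^\dagger$ and $C'=C(\alpha,\lambda,\theta_0)$ are not specified in [9].

Take $C^\dagger=\sqrt8\,\nu_0$ and $C'=576\,C_*^2(4+\log C_0)$. The first term of $\bar p_0$ is then at most $64p$. Hence $1/p\le64/\bar p_0$, and also $1/p\le32e^{\alpha t\epsilon_t^2/4}$ for $t\ge t_0$. Since $2/\alpha\le t\epsilon_t^2$, it follows that
$$\sigma_t^2\le\frac{C_*^2(D+2)(4+\log C_0)}{1-\alpha}\,t\epsilon_t^2 .$$
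So the main term of (5) is at most (6), for every $\eta$. A term for the initial rounds is unavoidable, because the assumptions allow $\epsilon_t$ to be arbitrarily small for $t<t_0$.

The error term that [9] takes from [12] is $(\delta(\rho_0)+6\nu_0z_{\mathbb H}\omega)\rho_0^2$, with $z_{\mathbb H}\ge2\sqrt d+4d/\mathsf g$. In that theory the posterior concentrates on the ball of radius $\rho_0$. In that case we may take $\rho_1=\rho_0$, and our $\Delta_t$ has the same form. The choice (4) requires no knowledge of such concentration. In the examples of [9] it costs a factor of order $\log t$, and only in the term containing $\omega$.

**Proof sketch of Theorem 1.** Lemma 1 shows that the sample is close to $\theta_0$ in the $V_t$-norm. Lemmas 2 and 3 show that it lies in $H$ with probability at least $p$. Lemma 4 turns these two facts into (5). All proofs are in Appendix A.

### 5.1 First and second-order properties of the $\alpha$-posterior

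A single exponential moment replaces the separate tail and mean bounds of [9].

**Lemma 1 (Contraction).** *Under Assumptions 2–4, if $\alpha(1-\alpha)\lambda<1$ and $t\ge t_0$, then*
$$\mathbb E\exp\big(c\,\|\theta_{t+1}-\theta_0\|_{V_t}^2\big)\le e^{\kappa_t}.$$

The next two lemmas replace the BvM theorem. The first is deterministic, and holds for any invertible $\mathbb D$, any decomposition (1) and any $x\ge0$. Write $\operatorname{osc}_BR=\sup_BR-\inf_BR$.

**Lemma 2 (Mass of a half-space).** *Suppose that $\pi\le M$, that $\|\xi\|\le x$, and that (2) holds. Suppose also that $\pi\ge\mathbb CM$ and $|K(z)-\|z\|^2/2|\le h/2$ on $B_0=\{\|z\|\le\rho_0\}$. Then for $B_0\subseteq B\subseteq\Theta$,*
$$\Pi_t(H)\ge\frac{\mathbb C}{64}\exp\big(-\alpha(2h+x^2+\operatorname{osc}_BR)\big)\,\Pi_t(B).$$

**Lemma 3 (Remainder).** *Under $(ED_1)$, the set $B=\Theta\cap\{\|z\|\le\rho\}$ satisfies*
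$$\mathbb E_a\operatorname{osc}_BR\le25\,\omega\rho^2\big(\nu_0\sqrt d+d/\mathsf g(\rho)\big).$$

For exponential families $R=0$, and Lemma 3 is not needed.

### 5.2 From optimism to regret

In the next lemma, $c>0$, $p\in(0,1]$, $t_0\ge0$ and $\kappa_t\ge0$ are arbitrary.

**Lemma 4.** *Let Assumption 1 hold and let $\lambda\ge1$. For $t_0\le t<T$, suppose there are a $\sigma$-field $\mathcal G_t$ with $\sigma(a_1,\dots,a_t)\subseteq\mathcal G_t\subseteq\mathcal F_t$ and an event $\mathcal E_t\in\mathcal G_t$ such that*
$$\mathbb P(\theta_{t+1}\in H\mid\mathcal G_t)\ge p\ \text{ on }\mathcal E_t,\qquad\mathbb E\exp\big(c\,\mathbf 1_{\mathcal E_t}\|\theta_{t+1}-\theta_0\|^2_{V_t}\big)\le e^{\kappa_t}.$$
*Then, with sums over $t_0\le t<T$,*
$$\mathbb E[\operatorname{Reg}(T)]\le G\Big(t_0+\sum_t\mathbb P(\mathcal E_t^c)\Big)+3C_g\Big(\frac{2d\log(1+T/\lambda)}p\sum_t\frac{\kappa_t+\log(1/p)}c\Big)^{1/2}.$$

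## 6 Examples

### 6.1 Parametric rates

**Corollary 1.** *In Theorem 1, let $d,T\ge2$ and $\alpha=1/d$. Suppose that $\epsilon_t^2=O(d\log t/(\alpha t))$, $\Delta=O(d)$ and $\log C_0=O(d)$. With $C_g,C_*,D,\nu_0,\mathbb C$ treated as constants,*
$$\mathbb E[\operatorname{Reg}(T)]\le G(t_0+7)+O\big(d^{3/2}\sqrt T\log T\big).$$

Indeed, $p$ is bounded below and $\sigma_t^2=O(d^2\log T)$, so (5) with $\lambda=1$ gives the claim.

This is the step by which [9] passes to exponential and sub-Gaussian families. For those families it reports the above rate $\epsilon_t$, a matrix $\mathbb D^2$ bounded by a multiple of $V_t$, and $\delta(\rho_0)$ and $\omega$ of order at most $t^{-1/2}$. With these inputs and $\mathsf g(\cdot)$ bounded below, (4) gives $\Delta_t=O(t^{-1/2}\log t)$ for fixed $d$.

Those inputs are computed as if the rewards kept their product law after conditioning on the actions. Later actions carry information about earlier rewards, so this is not automatic; see also [8]. Lattimore [10] shows, in continuous time, that adaptivity can enlarge the squared normalized score by a logarithmic factor. Assumption 5 is thus a hypothesis on the joint law of actions and rewards. The next result does without it.

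### 6.2 Strongly log-concave likelihoods

**Definition 2.** A model with $\Theta=\mathbb R^d$ is *regular log-concave* if $\log p_\theta(r\mid a)=\ell(r,a^\top\theta)$, where $e^{\ell(\cdot,y)}$ is a density for every $y\in\mathbb R$, $\ 0<m\le-\ell''\le\bar m$, and $\ell''$ is $L$-Lipschitz in $y$. Derivatives are taken in $y$.

This class contains the exponential families of [9], for which $-\ell''$ is the second derivative of the log-partition function. It also contains additive noise whose log-density obeys the same bounds.

**Corollary 2.** *Consider a regular log-concave model satisfying Assumption 1. Suppose that $\pi\le M$ everywhere and that $\pi\ge\mathbb CM>0$ on $\{\|\theta-\theta_0\|\le1\}$. Let $T\ge3$ and $\alpha=1/(d\log T)$. Let $\tau$ be the first time at which $\sum_{s\le\tau}a_sa_s^\top\succeq\Lambda I$, where $\Lambda=C_1d^4\log T$. Then*
$$\mathbb E[\operatorname{Reg}(T)]\le G\big(\mathbb E[\min(\tau,T)]+1\big)+C_2\,d^{3/2}\sqrt T\log T .$$
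*The constant $C_1$ depends only on $m,\bar m,L$, and $C_2$ only on $m,\bar m,C_g,\mathbb C$.*

The proof is in Appendix B. It allows the first $\tau$ actions to be chosen by any rule, as in the warm-up of [13]. For example, if $\mathcal A$ contains an orthonormal basis, cycling through it gives $\tau\le d\lceil\Lambda\rceil$.

## 7 Conclusion

The regret bound for $\alpha$-TS follows from one exponential moment and one half-space estimate. Tempering limits the effect of the score on the mass of the half-space to a factor $e^{-\alpha\|\xi\|^2}$. It therefore suffices to keep $\alpha\|\xi\|^2$ bounded, and no normal approximation of the posterior has to be proved.

**Future directions.** We have not determined whether $\alpha=1/d$ suffices when Assumption 5 is imposed only for fixed designs. It would also be useful to bound $\mathbb E[\min(\tau,T)]$ without forced exploration.

## Appendix A. Proof of Theorem 1

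**Proof of Lemma 1.** Fix $\theta$. By the definition of the Rényi divergence, both
$$e^{\alpha L_t(\theta)+(1-\alpha)D_\alpha^{(t)}(\theta,\theta_0)}\qquad\text{and}\qquad e^{-L_t(\theta)-D_2^{(t)}(\theta_0,\theta)}$$
are products of factors with conditional mean at most one given the past and the current action. Their means are therefore at most one. Assumption 2 and the choice of $c$ give
$$2c\|\theta-\theta_0\|_{V_t}^2\le(1-\alpha)D_\alpha^{(t)}(\theta,\theta_0)+\tfrac\gamma2\big(\|\theta\|^2+\|\theta_0\|^2\big).$$
By Tonelli's theorem, the variables
$$U=\int e^{\alpha L_t(\theta)+2c\|\theta-\theta_0\|_{V_t}^2}\,d\Pi,\qquad W=\int e^{-L_t(\theta)-D_2^{(t)}(\theta_0,\theta)}\,d\Pi$$
satisfy $\mathbb EU\le C_0$ and $\mathbb EW\le1$.

Let $N$ be the set in Assumption 3. Hölder's inequality gives
$$e^{-(1+\alpha)k_t}\le\Pi(N)^{1+\alpha}\le\int_Ne^{\alpha L_t}d\Pi\,\Big(\int_Ne^{-L_t}d\Pi\Big)^\alpha\le Z_t\,(e^{k_t}W)^\alpha ,$$
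so $1/Z_t\le e^{3k_t}W^\alpha$. By Jensen's inequality under $\Pi_t$, followed by Cauchy–Schwarz,
$$\mathbb E\,e^{c\|\theta_{t+1}-\theta_0\|_{V_t}^2}\le\mathbb E\sqrt{U/Z_t}\le\big(e^{3k_t}\,\mathbb EU\ \mathbb E[W^\alpha]\big)^{1/2}\le e^{\kappa_t}.\qquad\square$$

**Proof of Lemma 2.** Let $\mu(dz)=(\alpha/2\pi)^{d/2}e^{-\alpha K(z)}dz$ on $\Theta$, and let $A=H\cap B_0$. On $B_0$, the measure $\mu$ is within a factor $e^{\alpha h/2}$ of $N(0,I/\alpha)$. This Gaussian gives $B_0$ mass at least $1/2$ by Markov's inequality, and hence gives $A$ mass at least $1/4$ by symmetry. Using (2) outside $B_0$, we get
$$\mu(A)\ge\tfrac14e^{-\alpha h/2},\qquad I_\pm:=\int e^{\pm\alpha\xi^\top z}d\mu\le e^{\alpha(h+x^2)/2}+1\le2e^{\alpha(h+x^2)/2}.$$
By (1), the bounds on $\pi$, and Cauchy–Schwarz,
$$\frac{\Pi_t(H)}{\Pi_t(B)}\ \ge\ \mathbb C\,e^{-\alpha\operatorname{osc}_BR}\,\frac{\int_Ae^{\alpha\xi^\top z}d\mu}{I_+}\ \ge\ \mathbb C\,e^{-\alpha\operatorname{osc}_BR}\,\frac{\mu(A)^2}{I_+I_-}.$$
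Substituting the bounds on $\mu(A)$ and $I_\pm$ finishes the proof. $\square$

**Proof of Lemma 3.** Put $s=\min\{\mathsf g(\rho),\sqrt d/\nu_0\}$ and $F=s\|\nabla R\|/(2\omega\rho)$. For $z\in B$ we have $\nabla R(z)=\int_0^1\nabla^2\zeta(yz)z\,dy$. So Jensen's inequality and $(ED_1)$ give, for every unit vector $v$,
$$\mathbb E_a\,e^{s v^\top\nabla R(z)/(\omega\rho)}\le e^{d/2}.$$
The unit sphere has a $\frac12$-net of at most $5^d$ points, and $\|u\|\le2\max_vv^\top u$ over this net. Hence $\mathbb E_ae^{F(z)}\le5^de^{d/2}$. The average $J$ of $e^F$ over $B$ therefore satisfies $\mathbb E_a\log J\le d(\log5+\frac12)$.

Fix $z\in B$ and $y\in(0,1]$. By convexity, $(1-y)z+yB$ is a subset of $B$ of relative volume $y^d$. By Jensen's inequality, the average of $F$ over this subset is at most $\log(y^{-d}J)$. For every $z'\in B$,
$$|R(z)-R(z')|\le\frac{4\omega\rho^2}s\int_0^1F\big((1-y)z+yz'\big)\,dy .$$
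Averaging over $z'$ shows that $R(z)$ is within $4\omega\rho^2(\log J+d)/s$ of the average of $R$ over $B$. This holds for every $z\in B$, so
$$\mathbb E_a\operatorname{osc}_BR\le8\big(\log5+\tfrac32\big)\,\omega\rho^2\,\frac ds\le25\,\omega\rho^2\Big(\nu_0\sqrt d+\frac d{\mathsf g(\rho)}\Big).\qquad\square$$

**Proof of Lemma 4.** Fix $t$, and write $(\theta,a,V,\mathcal E)$ for $(\theta_{t+1},a_{t+1},V_t,\mathcal E_t)$. Following [2], introduce a second pair $(\theta',a')$. Given $\mathcal G_t$, it has the law of $(\theta,a)$, conditioned further on $\theta\in H$ when $\mathcal E$ holds. Every nonnegative function of $(\theta',a',V,\mathbf 1_{\mathcal E})$ then has mean at most $1/p$ times that of the same function of $(\theta,a,V,\mathbf 1_{\mathcal E})$.

Put $X=\mathbf 1_{\mathcal E}\|\theta-\theta_0\|_V$, $X'=\mathbf 1_{\mathcal E}\|\theta'-\theta_0\|_V$ and $w_t=\mathbb E\|a\|_{V^{-1}}^2$. Then $\mathbb E\|a'\|_{V^{-1}}^2\le w_t/p$ and $\mathbb Ee^{cX'^2}\le e^{\kappa_t}/p$. By Jensen's inequality, both $\mathbb EX^2$ and $\mathbb EX'^2$ are at most $s_t^2:=(\kappa_t+\log(1/p))/c$.

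On $\mathcal E$ we have $a_0^\top\theta_0\le a_0^\top\theta'\le a'^\top\theta'$ and $a'^\top\theta\le a^\top\theta$. Thus, on $\mathcal E$,
$$0\le(a_0-a)^\top\theta_0\le a'^\top(\theta'-\theta)+a^\top(\theta-\theta_0)\le\|a'\|_{V^{-1}}(X+X')+\|a\|_{V^{-1}}X .$$
By Cauchy–Schwarz, the expected regret of round $t+1$ is at most $G\,\mathbb P(\mathcal E_t^c)+3C_gs_t\sqrt{w_t/p}$.

It remains to sum the $w_t$, which is the standard elliptical potential computation [1]. Since $\lambda\ge1$, the number $u=\|a_{t+1}\|^2_{V_t^{-1}}$ lies in $[0,1]$. Hence
$$u\le2\log(1+u)=2\log\frac{\det V_{t+1}}{\det V_t}.$$
Telescoping gives $\sum_{t<T}w_t\le2d\log(1+T/\lambda)$. Sum the per-round bounds, apply Cauchy–Schwarz, and charge $G$ for each of the first $t_0$ rounds. $\square$

**Proof of Theorem 1.** The right side of (5) decreases in $\lambda$, and $\lambda=1$ is always allowed. We may therefore assume $\lambda\ge1$. For $t_0\le t<T$, let
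$$\mathcal G_t=\sigma(a_1,\dots,a_t),\qquad B=\Theta\cap\{\|z\|\le\rho_1\},\qquad\mathcal E_t=\{\mathbb P_a(\theta_{t+1}\notin B)\le1/4\}.$$
Then $\sum_t\mathbb P(\mathcal E_t^c)\le\sum_{t\ge1}4t^{-2}<7$.

Since $K\ge0=K(0)$, we have $\nabla K(0)=0$. Taylor's formula and $(\mathcal L_0)$ then give the hypothesis of Lemma 2 on $K$, with $h=\delta(\rho_0)\rho_0^2$.

For each coordinate of $\xi$, condition $(ED_0)$ gives
$$1+\tfrac12s^2\,\mathbb E_a\xi_i^2\le\mathbb E_a\cosh(s\xi_i)\le e^{\nu_0^2s^2/2}.$$
Letting $s\to0$ shows that $\mathbb E_a\|\xi\|^2\le\nu_0^2d$, so $\mathbb P_a(\|\xi\|>x)\le1/4$. On $\mathcal E_t$, the event $Q=\{\|\xi\|\le x,\ \theta_{t+1}\in B\}$ therefore has $\mathbb P_a(Q)\ge1/2$.

Let $S=\operatorname{osc}_BR$. Both $\xi$ and $S$ are $\mathcal F_t$-measurable, and $\theta_{t+1}$ has law $\Pi_t$ given $\mathcal F_t$. Apply Lemma 2, then Jensen's inequality conditionally on $Q$, then Lemma 3. On $\mathcal E_t$ this gives
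$$\mathbb P_a(\theta_{t+1}\in H)\ \ge\ \frac{\mathbb C}{64}e^{-\alpha(2h+x^2)}\,\mathbb E_a\big[\mathbf 1_Qe^{-\alpha S}\big]\ \ge\ \frac{\mathbb C}{128}e^{-\alpha(2h+x^2+2\mathbb E_aS)}\ \ge\ p .$$
Lemma 1 supplies the other hypothesis of Lemma 4, and $(\kappa_t+\log(1/p))/c=\sigma_t^2$. This proves (5). $\square$

## Appendix B. Proof of Corollary 2

We apply Lemma 4 with $\lambda=1$, $t_0=0$ and $\mathcal G_t=\mathcal F_t$.

**The score.** Let $\psi_s=\ell'(r_s,a_s^\top\theta_0)$, so that $Y_t=\sum_{s\le t}\psi_sa_s$ is the gradient of $L_t$ in $\theta$ at $\theta_0$. Exponentiate the inequality
$$\ell(r,y+q)\ge\ell(r,y)+q\,\ell'(r,y)-\bar mq^2/2$$
and integrate over $r$. This gives $\mathbb E[e^{q\psi_s}\mid\mathcal F_{s-1},a_s]\le e^{\bar mq^2/2}$ for all $q\in\mathbb R$.

For such a sequence and any $\beta\in(0,1)$, [1, Theorem 1] states that with probability at least $1-\beta$,
$$\|Y_t\|_{V_t^{-1}}^2\le\bar m\log(\det V_t/\beta^2)\quad\text{for all }t.$$
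With $\beta=1/T$ and $t<T$, the right side is at most $3\bar m/\alpha$. So the events $\mathcal E_t=\{\tau\le t,\ \|Y_t\|^2_{V_t^{-1}}\le3\bar m/\alpha\}$ satisfy
$$\sum_{t<T}\mathbb P(\mathcal E_t^c)\le\mathbb E[\min(\tau,T)]+1 .$$

**Optimism.** Work on $\mathcal E_t$, with $C_1\ge1$. In (1), take the observed information $\mathbb D^2=-\nabla_\theta^2L_t(\theta_0)$, together with
$$\xi=\mathbb D^{-1}Y_t,\qquad K=\xi^\top z-L_t,\qquad R=0 .$$
Then $\mathbb D^2\succeq mV_t/2$ and $\mathbb D^2\succeq m\Lambda I$. Hence $\|\xi\|^2\le x^2:=6\bar m/(m\alpha)$. The bounds on $\ell''$ also give $K\ge b\|z\|^2$ with $b=m/(2\bar m)$. So (3) provides a radius satisfying (2), with $\rho_0^2=O(d/\alpha)$.

On $B_0$ we have $\|\theta-\theta_0\|\le\rho_0/\sqrt{m\Lambda}$, and
$$\Big|K(z)-\frac{\|z\|^2}2\Big|\le\frac L6\sum_{s\le t}|a_s^\top(\theta-\theta_0)|^3\le\frac{L\rho_0^3}{6m^{3/2}\sqrt\Lambda}.$$
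Note that $\rho_0=O(d\sqrt{\log T})$ and $\alpha\rho_0^3=O(d^2\sqrt{\log T})$. For $C_1$ large enough, the two bounds above are therefore at most $1$ and $1/(2\alpha)$, respectively. Lemma 2 with $h=1/\alpha$ and $B=\mathbb R^d$ gives
$$\Pi_t(H)\ge p:=\frac{\mathbb C}{64}\,e^{-2-6\bar m/m}.$$

**Concentration.** By the symmetry of $B_0$, $\ \int_{B_0}e^{\alpha L_t}dz\ge\frac12e^{-1/2}(2\pi/\alpha)^{d/2}$. Hence, on $\mathcal E_t$,
$$\int e^{\alpha b\|z\|^2/2}\,d\Pi_t\le\frac4{\mathbb C}\Big(\frac\alpha{2\pi}\Big)^{d/2}\int e^{\alpha\xi^\top z-\alpha b\|z\|^2/2}\,dz\le\frac4{\mathbb C}\,b^{-d/2}e^{\alpha x^2/(2b)}=e^{O(d)}.$$
Since $\|z\|^2\ge m\|\theta-\theta_0\|^2_{V_t}/2$, Lemma 4 applies with $c=\alpha bm/4$ and $\kappa_t=O(d)$. Its main term is
$$O\Big(\sqrt{d\log T\cdot Td/\alpha}\Big)=O\big(d^{3/2}\sqrt T\log T\big).\qquad\square$$
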